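# The Price of Learning without the Phase: The Optimal Oversampling Ratio for Black-Box Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase retrieval asks for a signal $x_0\in\mathbb R^n$ given $m$ magnitudes $y=|Ax_0|$. Salehi, Abbasi and Hassibi showed that, given a good initial estimate, regularized PhaseMax needs only a constant multiple of the number of measurements needed with phases. We find the smallest such multiple that a black-box algorithm can guarantee over all convex regularizers. For real Gaussian measurements and an independent initial estimate of correlation $\rho$, it is asymptotically

$$\kappa(\rho)=\Big(1-\sqrt{1-\rho^2}\;\mathbb E\big[G_1^2\operatorname{sech}(\rho G_1G_2)\big]\Big)^{-1},$$

where $G_1,G_2$ are independent standard normals. Let $d$ bound the statistical dimension of the descent cone of the regularizer $f$. Given projections onto $\{f\le f(x_0)\}$, an efficient algorithm recovers $x_0$ from $(1+\epsilon)\kappa(\rho)d$ measurements, for every convex $f$ and every $n$. Conversely, there is a family of norms for which any algorithm with $(1-\epsilon)\kappa(\rho)d$ measurements needs $e^{\Omega(d)}$ oracle calls to $f$. The same constant is sharp for $n^{o(1)}$-sparse signals under slowly vanishing noise, among algorithms that access $A$ through at most $d/\log^4 d$ matrix–vector products.

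## 1 Introduction

For linear Gaussian measurements, the value of a convex regularizer is known exactly. Recovery switches from failure to success when the number of measurements passes the statistical dimension $d$ of the descent cone [2, 3].

When only magnitudes are recorded, efficient methods for structured signals usually start from an initial estimate, called an *anchor*. PhaseMax [4, 5] maximizes correlation with the anchor subject to $|Ax|\le y$. Salehi, Abbasi and Hassibi [1] added a regularizer and minimized $L_\lambda(x)=-x_{\rm init}^{\mathsf T}x+\lambda f(x)$ over the same polytope. They bound the sample complexity by a multiple of the statistical dimension of the descent cone of $L_\lambda$. The multiple depends on the anchor and always exceeds 2.

This leaves open how much of that factor is caused by the missing phases and how much by the method. We identify the factor that cannot be avoided by a method meant to work with every regularizer.

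### 1.1 Summary of contributions

Our results are asymptotic. They concern real Gaussian measurements and an anchor that is independent of them.

- **An algorithm.** Given projections onto $\{f\le f(x_0)\}$, a bounded number of message passing steps and one convex program recover $x_0$ from $(1+\epsilon)\kappa(\rho)d$ noiseless measurements (Theorem 1). Since $\kappa(\rho)\to1$ as $\rho\to1$, the factor 2 can be removed.
- **A matching lower bound.** Below $(1-\epsilon)\kappa(\rho)d$, there are norms for which no algorithm appreciably improves on the anchor without exponentially many oracle calls to the norm (Theorem 2).
- **A matching lower bound for sparse recovery.** For sparsity $n^{o(1)}$ and slowly vanishing noise, the same threshold holds when the regularizer is fully known and $A$ is accessed through products (Theorem 3). Above it, $O(1)$ products give any fixed accuracy. Below it, nearly $d$ products are needed.

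The lower bounds are unconditional within their query models. They do not assert hardness for all polynomial-time algorithms.

### 1.2 Prior work

Without a regularizer, the exact threshold of PhaseMax exceeds $2n$ for every $\rho<1$ [6]. Hand and Voroninski [7] proved that its $\ell_1$ version succeeds with $O(\rho^{-7}k\log(n/k))$ measurements. Soltanolkotabi [8] showed that projected amplitude flow on $\{f\le f(x_0)\}$ succeeds with $Cd$ measurements from relative distance $1/15$, with an unspecified $C$. Godeme and Fadili [9] obtained an $O(d)$ bound for a nonconvex decoder, without an efficient algorithm. To our knowledge, the optimal factor was not known for any $\rho\in(0,1)$.

Our iteration is a version of generalized approximate message passing (GAMP) [10], which was applied to phase retrieval in [11]. The quantity $1/\kappa$ is the usual output-channel term in its state evolution. The link between denoising risk and linear phase transitions comes from [12, 13].

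State evolution for non-separable denoisers is developed in [14, 15], with errors normalized by the ambient dimension. We must also allow $m/n\to0$. Takeuchi [16] studies that regime under a stability assumption on the denoiser, which he verifies for a separable Bayesian estimator. We prove the stability we need for every convex projection.

Celentano, Montanari and Wu [17] proved optimality of message passing among separable first-order methods with a bounded number of steps. Our lower bounds allow arbitrary computation and many more steps. Hiding a spike in a ball is a classical device for oracle lower bounds [18]. Adaptive matrix–vector lower bounds for other problems appear in [19, 20].

## 2 Preliminaries

### 2.1 Problem setup

The signal $x_0$ and the anchor $x_{\rm init}$ are unit vectors with $x_{\rm init}^{\mathsf T}x_0\ge\rho$, for a fixed $\rho\in(0,1)$. We write $\sigma=\sqrt{1-\rho^2}$ and observe

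$$y=|Ax_0+\eta\xi|. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ have i.i.d. standard normal entries, independent of the signal and the anchor. The noiseless case is $\eta=0$.

The structure is described by a closed convex set $K\ni x_0$ that does not depend on $(A,\xi)$. Typically $K=\{f\le f(x_0)\}$, so that, as in [8], the value $f(x_0)$ is known.

Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. For vectors, $o(\cdot)$ refers to the Euclidean norm.

### 2.2 Background on convex analysis

Write $\Pi_S$ for the Euclidean projection onto $S$.

**Definition 1** (Descent cone and statistical dimension). Let $T$ be the closed conic hull of $K-x_0$, and put

$$N(\zeta)=\|\Pi_T\zeta\|=\sup\{\langle\zeta,h\rangle:h\in T,\ \|h\|\le1\}.$$

The statistical dimension of $T$ is $d(T)=\mathbb E\,N(g)^2$, where $g\sim\mathcal N(0,I_n)$.

The function $N$ is sublinear and 1-Lipschitz. Throughout, $d$ is an upper bound on $d(T)$.

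## 3 Main Results

Section 3.1 gives the algorithm, and Section 3.2 shows that its constant is optimal. The constant measures how much a magnitude reveals about the part of a linear measurement that the anchor does not predict.

**Definition 2.** For independent standard normals $U,Z$, let $Y=|\rho U+\sigma Z|$ and set

$$I(\rho)=\mathbb E\big[(\mathbb E[Z\mid U,Y])^2\big],\qquad\kappa(\rho)=1/I(\rho).$$

**Lemma 1.** *We have $\mathbb E[\rho U+\sigma Z\mid U,Y]=Y\tanh(\rho UY/\sigma^2)$ and*

$$I(\rho)=1-\sigma\,\mathbb E\big[G_1^2\operatorname{sech}(\rho G_1G_2)\big]. \tag{2}$$

*In particular, $I$ increases continuously from 0 to 1. Moreover, $\kappa(\rho)\sim1/(2\rho^2)$ as $\rho\to0$, and $\kappa(\rho)=1+\Theta(\sigma)$ as $\rho\to1$.*

| $\rho$ | 0.1 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\kappa(\rho)$, approximately | 52 | 3.3 | 2.1 | 1.4 | 1.1 |

### 3.1 Sufficient recovery condition

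Fix $\epsilon,\delta\in(0,1)$ and let $t_*=\lceil\log(4/\delta^2)/\log(1+\epsilon)\rceil$.

**Algorithm 1.** Set aside $t_*+1$ disjoint batches of $\lceil\sqrt m\rceil$ rows. In steps 2 and 3, the symbols $A,y,m$ refer to the remaining rows. Put $w_0=x_{\rm init}$. For $t=0,\dots,t_*$:

1. Let $u_t=w_t/\|w_t\|$. Average $\frac12\big(y_i^2(Au_t)_i^2-1\big)$ over batch $t$, clip the result to $[0,1]$, and let $\rho_t$ be its square root. Put $v_t=\rho_tu_t$ and $\sigma_t^2=1-\rho_t^2$. If $\sigma_t^2\le\delta^2/2$, return $\tilde x=\Pi_K(v_t)$.
2. Put $p_0=Av_0$ if $t=0$. Otherwise put
$$p_t=Av_t-\beta_tr_{t-1},\qquad\beta_t=\frac{\langle Av_t,r_{t-1}\rangle-m\langle v_t,v_t-v_{t-1}\rangle}{\|r_{t-1}\|^2}. \tag{3}$$
3. Put
$$r_t=\frac{y\tanh(yp_t/\sigma_t^2)-p_t}{I(\rho_t)}\ \ \text{(entrywise)},\qquad w_{t+1}=\Pi_K\Big(v_t+\frac1mA^{\mathsf T}r_t\Big).$$

The algorithm aborts if a denominator vanishes. Each iteration uses one projection and two matrix–vector products.

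For exact recovery, we use $\tilde x$ to guess the signs and treat wrong guesses as sparse corruptions, as in corrupted sensing [21]. Using all rows, with $\odot$ the entrywise product, we solve

$$\min_{x\in K}\ \|Ax-\operatorname{sign}(A\tilde x)\odot y\|_1. \tag{4}$$

**Theorem 1** (Sufficient recovery condition). *Fix $\rho,\epsilon,\delta\in(0,1)$. Suppose that $d(T)\le d$ and $m\ge(1+\epsilon)\kappa(\rho)d$. With no restriction on $n$, the following hold w.h.p.*

*(a) If $\eta\to0$, Algorithm 1 returns $\tilde x$ with $\|\tilde x-x_0\|\le\delta$.*

*(b) If $\eta=0$ and $\delta\le\delta_0(\epsilon)$, then $x_0$ is the unique solution of (4). A projected subgradient method started at $\tilde x$ reaches distance $\delta'$ from $x_0$ in $O_\epsilon\big((1+n/m)\log(1/\delta')\big)$ steps.*

**Example 1.** Take $K=\{L_\lambda\le L_\lambda(x_0)\}$, so that $m/d(T)$ is the oversampling ratio of [1]. The condition in [1, Theorem 1] requires a ratio above 2 for every anchor. Ours requires about $1.4$ at $\rho=0.9$, and the requirement tends to 1 as $\rho\to1$.

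**Example 2.** For the $\ell_1$ norm at a $k$-sparse signal, $d(T)\le2k\log(n/k)+\frac54k+1$ by [3, Proposition 3.10] and [2, Proposition 10.2]. For small $k/n$ and small $\rho$, about $\rho^{-2}k\log(n/k)$ measurements therefore suffice.

### 3.2 Precise phase transition

In this section algorithms may be randomized, have unlimited computing power, and know the distribution of the instance.

#### 3.2.1 Black-box regularizers

One *oracle call* to a norm $f$ takes a point $b\in\mathbb R^n$ and a scalar $s>0$. It returns:

- the values and least-norm subgradients of $f$ and of its dual norm at $b$;
- the projection of $b$ onto $\{f\le s\}$;
- the proximal point of $sf$ at $b$.

**Theorem 2** (Optimality over all norms). *Fix $\rho,\epsilon\in(0,1)$ and let $\eta=0$. There are $c,C>0$ such that, for $d\ge C$ and $n\ge Cd$, there is a distribution over pairs $(f,x_0)$ with the following properties.*

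1. *The function $f$ is a norm with $f(x_0)=1$ and $d(T)\le d$. The anchor $x_{\rm init}=e_1$ has correlation exactly $\rho$ with $x_0$.*
2. *If $m\le(1-\epsilon)\kappa(\rho)d$, then any algorithm that knows $(A,y)$ and makes at most $q$ oracle calls returns $\hat x$ satisfying*
$$\langle\hat x,x_0\rangle^2\le(\rho^2+d/n)\|\hat x\|^2$$
*with probability at least $1-C(q+1)e^{-cd}$.*

*The same holds for linear measurements $y=Ax_0$, with $\kappa(\rho)$ replaced by 1.*

**[The price of phase]** With signs known, the proof of Theorem 1(b) shows that $(1+\epsilon)d$ measurements suffice. The worst-case thresholds in this oracle model are therefore $d$ with phases and $\kappa(\rho)d$ without them. A particular regularizer may need fewer measurements.

**[Regularized PhaseMax]** Theorem 2 covers regularized PhaseMax with any tuning of $\lambda$, whenever its solver accesses $f$ through these oracles. The milder dependence on $\rho$ in [1] refers to the descent cone of $L_\lambda$, which itself depends on the anchor.

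#### 3.2.2 Sparse recovery

The hard norm in Theorem 2 is hidden from the algorithm. We now show that the same constant governs sparse recovery when the restriction is placed on $A$ instead. A *product* is an adaptive query $v\mapsto Av$ or $r\mapsto A^{\mathsf T}r$, answered exactly.

Let $x_{\rm init}=e_1$ and $x_0=(\rho,\sigma z^\circ)$. To define $z^\circ\in\mathbb R^{n-1}$, fix $k$ disjoint blocks of $M=\lfloor(n-1)/k\rfloor$ coordinates. Independently in each block, set one uniformly random coordinate to $1/\sqrt k$. All other coordinates are zero.

**Theorem 3** (Optimality for sparse signals). *Fix $\rho,\epsilon\in(0,1)$. Let $k\to\infty$ with $k=n^{o(1)}$, put $d=2k\log n$, and let $0<\eta\le1$. Suppose that*

$$m\le(1-\epsilon)\kappa(\rho)d,\qquad1\le q=o(\eta^2d/\log d).$$

*Then any algorithm that knows $y$ and accesses $A$ through at most $q$ products returns, w.h.p., a vector $\hat x$ with $|\langle\hat x,x_0\rangle|\le(\rho+o(1))\|\hat x\|$.*

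These signals have known $\ell_1$ norm, and Example 2 gives $d(T)\le(1+o(1))d$. Theorems 1(a) and 3 thus yield a sharp transition.

**Corollary 1.** *For these signals, let $\eta=1/\log d$. If $m\ge(1+\epsilon)\,2\kappa(\rho)k\log n$, then $O_{\epsilon,\delta}(1)$ products give error at most $\delta$ w.h.p. If $m\le(1-\epsilon)\,2\kappa(\rho)k\log n$, then $d/\log^4d$ products give correlation at most $\rho+o(1)$ w.h.p.*

For comparison, $m$ products reveal the entire matrix.

## 4 Conclusion and Future Directions

For real Gaussian measurements, an independent anchor and a known level $f(x_0)$, the optimal worst-case oversampling ratio for black-box convex regularizers is $\kappa(\rho)$. It tends to 1 for accurate anchors and grows like $1/(2\rho^2)$ for weak ones.

We have not treated complex measurements, unknown $f(x_0)$, or anchors computed from the same data. Theorem 3 also needs some noise and subpolynomial sparsity. Extending it to noiseless measurements, or to $k=n^a$ for fixed $a>0$, remains open.

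## 5 Appendix

We use standard concentration inequalities [25] without further comment.

### 5.1 Adaptive products with a Gaussian matrix

Suppose a procedure makes $J$ adaptive products with a standard Gaussian matrix $A$. Its input is a function of a variable $W$ independent of $A$.

By Gram–Schmidt, we may take the right queries $\hat v_j$ to be orthonormal, and likewise the left queries $\hat r_j$. A query in the span of earlier queries on its side is skipped. Set $\hat v_j=0$ unless step $j$ is a right query, and $\hat r_j=0$ unless it is a left query.

Let $V_j$ and $R_j$ be the projectors onto the spans of the right and left queries made before step $j$. Let $V$ and $R$ be the final projectors, and write $V^\perp=\mathrm{Id}-V$. The next lemma is Bolthausen's conditioning argument [22], in a form close to [15].

**Lemma 2.** *On an enlarged probability space there are independent standard Gaussian vectors $\gamma_j\in\mathbb R^m$ and $g_j\in\mathbb R^n$, $j\le J$, independent of $W$, such that*

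$$A=\sum_j\big(R_j^\perp\gamma_j\hat v_j^{\mathsf T}+\hat r_jg_j^{\mathsf T}V_j^\perp\big)+R^\perp AV^\perp. \tag{5}$$

*Query $j$ is determined by the input and $(\gamma_l,g_l)_{l<j}$. Given $W$ and all $\gamma_j,g_j$, the last term has the law of $R^\perp A'V^\perp$ for an independent standard Gaussian matrix $A'$.*

*Proof.* Suppose inductively that, given the past, $R_j^\perp AV_j^\perp$ is a standard Gaussian map between the two unexplored subspaces. At a right query, put $\gamma_j=R_j^\perp A\hat v_j+R_j\gamma'$, and draw $\gamma'$ and $g_j$ afresh. Then $(\gamma_j,g_j)$ is standard Gaussian and conditionally independent of the remaining block.

The answer is $A\hat v_j=R_j^\perp\gamma_j+R_jA\hat v_j$, and $R_jA$ is already known. Left queries are symmetric, and at skipped steps both vectors are drawn afresh. Adding the pieces removed from the unexplored block gives (5). ∎

### 5.2 Proof of Lemma 1

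Given $(U,Y)$, the values $\pm Y$ of $\rho U+\sigma Z$ have probabilities proportional to $\exp(\pm\rho UY/\sigma^2)$. This gives the conditional mean, and also

$$\operatorname{Var}(Z\mid U,Y)=(Y/\sigma)^2\operatorname{sech}^2(\rho UY/\sigma^2).$$

The density of $(U,Y)$ on $y>0$ is $(\pi\sigma)^{-1}e^{-(u^2+y^2)/(2\sigma^2)}\cosh(\rho uy/\sigma^2)$. Since $1-I=\mathbb E\operatorname{Var}(Z\mid U,Y)$, the substitution $(y,u)=\sigma(G_1,G_2)$ gives (2).

Both factors of the subtracted term decrease in $\rho$, and the expectation stays positive at $\rho=1$. Near zero, that term equals $(1-\rho^2/2)(1-3\rho^2/2)+O(\rho^4)$. The remaining claims follow. ∎

### 5.3 Proof of Theorem 1

#### 5.3.1 A uniform estimate for projections

Define

$$\Psi(\zeta)=\max_{h\in K-x_0}\big(\langle\zeta,h\rangle-\tfrac12\|h\|^2\big).$$

The maximizer $h(\zeta)=\Pi_K(x_0+\zeta)-x_0$ is 1-Lipschitz and equals $\nabla\Psi(\zeta)$. Since $0\in K-x_0$, the projection inequality gives $\|h(\zeta)\|^2\le\langle\zeta,h(\zeta)\rangle$. Hence

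$$\|h(\zeta)\|\le N(\zeta). \tag{6}$$

For $a\in\mathbb R^J$, put $\zeta_a=m^{-1/2}\sum_ja_jg_j$, and let $\psi(s)=\mathbb E\,\Psi(sg_1/\sqrt m)$.

**Lemma 3.** *Fix $J$ and $C$, and let $d\le m$. Uniformly over $\|a\|\le C$,*

$$N(\zeta_a)\le\|a\|\sqrt{d/m}+o_P(1),\qquad\Psi(\zeta_a)=\psi(\|a\|)+o_P(1).$$

*Moreover, $\psi(\sqrt{s^2+\lambda^2})\le\psi(s)+\lambda^2/2$ for $s\ge0$.*

*Proof.* For fixed $a$, we have $\mathbb E\,N(\zeta_a)\le\|a\|\sqrt{d/m}$. By the Gaussian Poincaré inequality and (6), both $N(\zeta_a)$ and $\Psi(\zeta_a)$ have variance $O(1/m)$.

W.h.p., $N(\pm g_j/\sqrt m)\le2$ for all $j$. On this event,

$$|N(\zeta_a)-N(\zeta_b)|\le2\|a-b\|_1,\qquad|\partial_{a_j}\Psi(\zeta_a)|\le2\|h(\zeta_a)\|\le4\|a\|_1.$$

Also, by (6),

$$0\le\psi'(s)=\mathbb E\langle g_1/\sqrt m,\,h(sg_1/\sqrt m)\rangle\le sd/m\le s.$$

A finite net now gives uniformity. Integrating $\psi'(s)\le s$ gives the last claim. ∎

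#### 5.3.2 Proof of part (a)

The batches remove $o(m)$ rows. For the remaining rows we therefore have $d/(mI(\rho))\le(1+\epsilon)^{-1}+o(1)$.

Apply Lemma 2 to the queries $x_0,v_0,r_0,v_1,r_1,\dots$, with $J=2t_*+3$. The variable $W$ consists of the batches and the noise, and the first query determines $y$. Put $\Gamma=\sum_j\gamma_j\hat v_j^{\mathsf T}$ and $G=\sum_jg_j\hat r_j^{\mathsf T}$. The following statements hold in probability.

1. Uniformly for $v\in\operatorname{range}V$ and $r\in\operatorname{range}R$,
$$Av=\Gamma v+G^{\mathsf T}v+o(\sqrt m\|v\|),\qquad A^{\mathsf T}r=\Gamma^{\mathsf T}r+Gr+o(\sqrt m\|r\|).$$
This follows from (5), since $\mathbb E\|R_j\gamma_j\|^2$ and $\mathbb E\|V_jg_j\|^2$ are at most $J$.
2. $G^{\mathsf T}x_0$ and $G^{\mathsf T}x_{\rm init}$ are $o(\sqrt m)$, since $x_0$ and $x_{\rm init}$ are fixed. In particular, $y=|\Gamma x_0|+o(\sqrt m)$.
3. The empirical law of the rows of $[\gamma_1,\dots,\gamma_J]$ converges to $\mathcal N(0,I_J)$ in the Wasserstein distance $W_2$.
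4. The estimates of Lemma 3 hold with $C=\sqrt{\kappa(\rho)}+2$.
5. At each iteration reached, $\rho_t^2=\langle u_t,x_0\rangle^2+o(1)$. Indeed, batch $t$ is independent of $u_t$, and its terms have bounded variance and mean $\langle u_t,x_0\rangle^2+\eta^2/2$.

These statements hold together, with deterministic vanishing errors, on events of probability tending to one. Fix any sequence of outcomes in those events. It suffices to prove the conclusion along this sequence, and we may pass to subsequences on which bounded scalars converge.

We prove by induction that, at every iteration reached,

$$\langle u_t,x_0\rangle=\rho_t+o(1),\qquad\sigma_t^2\le\sigma^2(1+\epsilon)^{-t}+o(1), \tag{7}$$

and that, unless the algorithm stops there,

$$p_t=\Gamma v_t+o(\sqrt m). \tag{8}$$

For $t=0$ these follow from statements 1, 2 and 5. Assume them at an iteration $t<t_*$ where the algorithm does not stop.

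**Step 1: the input to the projection.** Let $\bar\rho=\lim\rho_t\ge\rho$ and $\bar\sigma^2=1-\bar\rho^2\ge\delta^2/2$. Let $\alpha$ and $\alpha'$ be the limits of $(\langle\hat v_j,x_0\rangle)_j$ and $(\langle\hat v_j,v_t\rangle)_j$. By (7),

$$\|\alpha\|=1,\qquad\langle\alpha,\alpha'\rangle=\|\alpha'\|^2=\bar\rho^2.$$

For $\gamma\sim\mathcal N(0,I_J)$, put $X=\langle\alpha,\gamma\rangle$ and $P=\langle\alpha',\gamma\rangle$. Then $P$ and $X-P$ are independent, with variances $\bar\rho^2$ and $\bar\sigma^2$.

The map defining $r_t$ is continuous and has linear growth, uniformly for $\rho_t$ near $\bar\rho$. Such maps preserve $W_2$ convergence. By statements 2 and 3, (8) and Lemma 1, the empirical law of the rows of $[\gamma_1,\dots,\gamma_J,r_t]$ converges in $W_2$ to the law of $(\gamma,H)$, where

$$H=\mathbb E\big[X-P\,\big|\,P,|X|\big]/I(\bar\rho).$$

Definition 2 gives $\mathbb EH^2=\bar\sigma^2/I(\bar\rho)$, $\mathbb E[HP]=0$ and $\mathbb E[H(X-P)]=\bar\sigma^2$. The component of $\gamma$ orthogonal to $\alpha$ and $\alpha'$ is independent of $H$. Hence $\mathbb E[\gamma H]=\alpha-\alpha'$, and

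$$\Gamma^{\mathsf T}r_t/m=x_0-v_t+o(1),\qquad\|r_t\|^2/m\to\bar\sigma^2/I(\bar\rho)>0. \tag{9}$$

Put $a_j=\langle\hat r_j,r_t\rangle/\sqrt m$, so that $\|a\|^2=\|r_t\|^2/m$ and $Gr_t/m=\zeta_a$. Statement 1 gives

$$v_t+A^{\mathsf T}r_t/m=x_0+\zeta_a+\Delta,\qquad\Delta=o(1).$$

**Step 2: contraction.** Let $h=w_{t+1}-x_0=h(\zeta_a+\Delta)$. By (6), Lemma 3 and the monotonicity of $I$,

$$\|h\|^2\le\frac{\bar\sigma^2d}{mI(\bar\rho)}+o(1)\le\frac{\bar\sigma^2}{1+\epsilon}+o(1).$$

This is bounded away from 1. Thus $\|w_{t+1}\|$ is bounded below and $\langle w_{t+1},x_0\rangle>0$. Since $1-\langle u_{t+1},x_0\rangle^2\le\|h\|^2$, statement 5 gives (7) at $t+1$.

**Step 3: the memory term.** We show that $G^{\mathsf T}h$ is asymptotically parallel to $r_t$. Lipschitz continuity of the projection is not enough here, because $\|g_j\|/\sqrt m$ may diverge. We use convexity instead.

Optimality of $h$ for $\zeta_a+\Delta$ implies

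$$\langle\zeta_a,h\rangle-\tfrac12\|h\|^2\ge\Psi(\zeta_a)-\|\Delta\|^2.$$

Fix $\lambda\in(0,1)$. For every unit $b\perp a$, Lemma 3 then yields

$$\lambda\langle\zeta_b,h\rangle\le\Psi(\zeta_{a+\lambda b})-\Psi(\zeta_a)+o(1)\le\lambda^2/2+o(1).$$

Since $\lambda$ is arbitrary, $\langle\zeta_b,h\rangle=o(1)$ uniformly over such $b$.

The vector $(\langle g_j,h\rangle/\sqrt m)_j$ is bounded by Lemma 3, because $h\in T$. It therefore equals $ca+o(1)$ for a bounded scalar $c$, which means $G^{\mathsf T}h=cr_t+o(\sqrt m)$. As $v_{t+1}$ is a bounded multiple of $x_0+h$, statements 1 and 2 give

$$Av_{t+1}=\Gamma v_{t+1}+c'r_t+o(\sqrt m)$$

for a bounded $c'$, provided the algorithm continues.

Take the inner product with $r_t$. Using (9) and $\langle v_{t+1},x_0\rangle=\|v_{t+1}\|^2+o(1)$, we get

$$\langle Av_{t+1},r_t\rangle=m\langle v_{t+1},v_{t+1}-v_t\rangle+c'\|r_t\|^2+o(m).$$

By (3), $\beta_{t+1}=c'+o(1)$. This proves (8) at $t+1$.

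The induction also shows that no denominator vanishes. By (7), the algorithm stops no later than iteration $t_*$. At that point $\|v_t-x_0\|^2=\sigma_t^2+o(1)<\delta^2$, and projecting onto $K$ cannot increase the error. ∎

#### 5.3.3 Proof of part (b)

Here $A$ is the full matrix, and $m\ge(1+\epsilon)d$. We first show that w.h.p., for some $c=c(\epsilon)>0$,

$$\|Ah\|\le3\sqrt m\|h\|\quad\text{and}\quad\|Ah\|_1\ge cm\|h\|\qquad\text{for all }h\in T. \tag{10}$$

Let $S_1$ be the set of unit vectors in $T$. The first bound follows by concentration from Chevet's inequality $\mathbb E\sup_{S_1}\|Ah\|\le\sqrt m+\sqrt d$.

For the second we use Gordon's inequality in the form given in [23]. For compact sets $S_1,S_2$ and independent standard Gaussian vectors $\gamma,g$,

$$\mathbb P\Big(\min_{h\in S_1}\max_{\nu\in S_2}\nu^{\mathsf T}Ah<t\Big)\le2\,\mathbb P\Big(\min_{h\in S_1}\max_{\nu\in S_2}\big(\|h\|\gamma^{\mathsf T}\nu+\|\nu\|g^{\mathsf T}h\big)\le t\Big).$$

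Choose $L$ with $\pi_L:=\mathbb P(|G_1|\le L)>(1+\epsilon)^{-1/2}$, and let $S_2=\{\nu:\|\nu\|\le1,\ \|\nu\|_\infty\le L/\sqrt m\}$.

Take $\nu$ to be $\gamma$ clipped to $[-L,L]$ and divided by $\sqrt m$. W.h.p. $\nu\in S_2$, and Gaussian integration by parts gives $\gamma^{\mathsf T}\nu=(\pi_L+o_P(1))\sqrt m$. The second term is at least $-N(-g)\ge-\sqrt d-O_P(1)$. Both min–max values therefore exceed a fixed positive multiple of $\sqrt m$ w.h.p. Since $\nu^{\mathsf T}Ah\le L\|Ah\|_1/\sqrt m$ on $S_2$, (10) follows.

Let $S$ be the set of wrongly guessed signs. For $i\in S$, either $|(Ax_0)_i|\le\sqrt\delta$ or $|(A(\tilde x-x_0))_i|>\sqrt\delta$. Since $\tilde x-x_0\in T$, the first bound in (10) gives $|S|\le(\sqrt\delta+9\delta)m\le10\sqrt\delta\,m$ w.h.p.

For $x_0+h\in K$, the objective $\ell$ of (4) therefore satisfies

$$\ell(x_0+h)-\ell(x_0)\ge\|Ah\|_1-2\sqrt{|S|}\,\|Ah\|\ge(c-19\delta^{1/4})m\|h\|.$$

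For small $\delta$ this is at least $cm\|h\|/2$, which proves uniqueness.

For the iteration count we follow [24]. W.h.p., all subgradients of $\ell$ have norm $O(\sqrt{m(m+n)})$. A normalized subgradient at $x\in K\setminus\{x_0\}$ thus has inner product at least $\mu\|x-x_0\|$ with $x-x_0$, where $\mu=c''\sqrt{m/(m+n)}\le1/2$.

If $\|x-x_0\|\le D$, a projected step of length $\mu D$ leaves squared distance at most

$$\max_{0\le s\le D}\big(s^2-2\mu^2Ds+\mu^2D^2\big)=(1-\mu^2)D^2.$$

Iterating this bound proves the claim. ∎

### 5.4 What the anchor and the magnitudes reveal

Both lower bounds rest on the following estimate.

**Lemma 4.** *Let $U,Z$ be independent standard Gaussian vectors in $\mathbb R^m$, where $m\le(1-\epsilon)\kappa(\rho)d$. Let $Y=|\rho'U+\sqrt{1-\rho'^2}\,Z|$ with $0<\rho'\le\rho$. There is an event $\mathcal E$, determined by $(U,Y)$, with $\mathbb P(\mathcal E^c)\le C_0e^{-c_0d}$, on which every unit vector $\nu$ satisfies*

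$$\mathbb P\big(\langle\nu,Z\rangle>(1-\epsilon/4)\sqrt d\ \big|\ U,Y\big)\le e^{-c_0d}.$$

*The positive constants depend only on $\rho$ and $\epsilon$. The same holds without the absolute value in $Y$ if $m\le(1-\epsilon)d$.*

*Proof.* Put $\bar Z=\mathbb E[Z\mid U,Y]$. Its entries are i.i.d., and uniformly subgaussian by Jensen's inequality. Also $\mathbb E\|\bar Z\|^2=mI(\rho')\le(1-\epsilon)d$. Define $\mathcal E$ by

$$\|\bar Z\|\le(1-\epsilon/2)\sqrt d,\qquad\frac4{\sigma^2}\sum_iY_i^2\,\mathbf 1\{Y_i>L\}\le\frac{\epsilon^2d}{64}.$$

For large $L=L(\rho,\epsilon)$, Bernstein's inequality gives the stated probability.

Given $(U,Y)$, the $Z_i$ are independent, and each takes two values at most $2Y_i/\sigma$ apart. On $\mathcal E$, the indices with $Y_i>L$ contribute at most $\epsilon\sqrt d/8$ to $\langle\nu,Z-\bar Z\rangle$, by Cauchy–Schwarz. By Hoeffding's inequality, the other indices contribute more than $\epsilon\sqrt d/8$ with probability at most $e^{-c_0d}$.

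In the linear case, take $\mathcal E=\{\|Z\|\le(1-\epsilon/2)\sqrt d\}$. ∎

### 5.5 Proof of Theorem 2

**The norms.** Put $n'=n-1$ and $r_*=(\sqrt d-2)/\sqrt{n'}$, so that $r_*^2\le d/n$. Draw $z$ uniformly from the unit sphere of $\mathbb R^{n'}$. With $\mathbb B$ the Euclidean unit ball, let

$$C_z=\operatorname{conv}(\{\pm z\}\cup r_*\mathbb B),\qquad K=[-1,1]\times\sigma C_z,\qquad x_0=(\rho,\sigma z).$$

Let $f$ be the norm with unit ball $K$. Then $f(x_0)=1$.

The cone $T$ is the product of $\mathbb R$ with the circular cone of half-angle $\arcsin r_*$ about $-z$. A unit vector $h$ in that circular cone satisfies $\langle g,h\rangle\le|\langle g,z\rangle|+r_*\|g\|$. Hence

$$d(T)\le1+(1+r_*\sqrt{n'})^2\le d.$$

**Uninformative queries.** Let $f_\circ$ be the norm with unit ball $[-1,1]\times\sigma r_*\mathbb B$. Call $(t,w)$ *uninformative* if $w=0$ or $|\langle w,z\rangle|<r_*\|w\|$.

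At such a point the support function of $C_z$ equals $r_*\|w\|$. The gauge of $C_z$ equals $\|w\|/r_*$: it is at most this by inclusion, and at least this by pairing $w$ with itself. Thus $f$ and $f_\circ$ agree there, and so do their duals. Their least-norm subgradients also agree. For $w\ne0$ this is because the condition is open, and for $w=0$ they all equal $(\operatorname{sign}t,0)$.

If $\|w\|>s\sigma r_*$, the point $s\sigma r_*w/\|w\|$ maximizes $\langle w,\cdot\rangle$ over $s\sigma C_z$, so it is the projection of $w$ onto that set. Otherwise $w$ is its own projection. The projections for $f$ and $f_\circ$ therefore agree.

Finally, the dual ball of $f$ lies inside that of $f_\circ$. Projection onto a multiple of the larger dual ball only rescales $w$, so its result is uninformative. That result therefore lies in the same multiple of the smaller dual ball, and the two dual projections coincide. By Moreau's identity, the proximal points agree.

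Fix the algorithm's random seed and run it with the oracle for $f_\circ$, for at most $q$ calls. Its queries and output are functions of $(A,y)$. If all of them are uninformative, the true run is identical, and its output $\hat x=(t,w)$ satisfies

$$|\langle\hat x,x_0\rangle|\le\rho|t|+r_*\|w\|\le\sqrt{\rho^2+d/n}\,\|\hat x\|.$$

By a union bound, it remains to show that every unit-valued function $w=w(A,y)$ satisfies

$$\mathbb P(|\langle w,z\rangle|\ge r_*)\le Ce^{-cd}. \tag{11}$$

**Proof of (11).** Write $A=[U,B]$ and $Z=Bz$. Then $U,Z$ are independent standard Gaussian vectors and $y=|\rho U+\sigma Z|$. Given $B$, the vector $Z$ is a linear image of a uniform point on the sphere, with density

$$p(Z\mid B)=\frac{\Gamma(n'/2)}{\pi^{m/2}\,\Gamma((n'-m)/2)}\cdot\frac{\big(1-Z^{\mathsf T}(BB^{\mathsf T})^{-1}Z\big)_+^{(n'-m-2)/2}}{\sqrt{\det BB^{\mathsf T}}}.$$

Here $\Gamma$ is the gamma function, and the ratio of gamma functions is at most $(n'/2)^{m/2}$.

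Write $\kappa=\kappa(\rho)$ and $\theta=\min\{\epsilon/16,\ c_0/(10\kappa)\}$. Let $\mathcal B$ be the event that $\|Z\|^2\le2\kappa d$ and all singular values of $B$ lie in $[(1-\theta)\sqrt{n'},(1+\theta)\sqrt{n'}]$. For large $C$, we have $\mathbb P(\mathcal B^c)\le Ce^{-cd}$ and $m+2\le\theta n'$. With $\varphi$ the standard Gaussian density, on $\mathcal B$ we get

$$\frac{p(Z\mid B)}{\varphi(Z)}\le(1-\theta)^{-m}\exp\Big(\frac{\|Z\|^2}2\Big[1-\frac{1-\theta}{(1+\theta)^2}\Big]\Big)\le e^{5\theta\kappa d}\le e^{c_0d/2}. \tag{12}$$

Given $(U,B,Z)$, we have

$$z=B^+Z+\sqrt{1-\|B^+Z\|^2}\;\omega,$$

where $B^+$ is the pseudoinverse and $\omega$ is uniform on the unit sphere of $\ker B$. The vector $\nu=(B^+)^{\mathsf T}w$ is a function of $(U,B,y)$. On $\mathcal B$ its norm is at most $1/((1-\theta)\sqrt{n'})$.

Consider the event that $\mathcal E\cap\mathcal B$ holds and $|\langle\nu,Z\rangle|>(1-\epsilon/4)\sqrt d\,\|\nu\|$. If $B$ were independent of $(U,Z)$, Lemma 4 would bound its probability by $2e^{-c_0d}$. By (12), its true probability is at most $2e^{-c_0d/2}$.

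Combining this with concentration on the sphere, outside an event of probability $Ce^{-cd}$ we have

$$|\langle w,B^+Z\rangle|\le(1-\epsilon/8)\sqrt{d/n'},\qquad|\langle w,\omega\rangle|\le(\epsilon/16)\sqrt{d/n'}.$$

For large $d$ the sum is less than $r_*$, which proves (11). For linear measurements, use the last sentence of Lemma 4. ∎

### 5.6 Proof of Theorem 3

We first analyze a model in which only left products carry information. We then show that the true model is close to it.

**Setup.** Fix the algorithm's seed. Write $A=[U,B]$ and reveal $U$ for free, so that all products are with $B$. Append the last $n-1$ coordinates of the output as a final right query, and let $J=q+1$. Put

$$z=\frac{\sigma z^\circ}{\sqrt{\sigma^2+\eta^2}},\qquad\tau=\frac\eta{\sqrt{\sigma^2+\eta^2}},\qquad Z=Bz+\tau\xi.$$

Then $\|z\|^2+\tau^2=1$ and $\tau\ge\eta/\sqrt2$. The nonzero entries of $z$ have a common value $\alpha\le1/\sqrt k$. The variables $z,U,Z$ are independent, and $y$ is a fixed multiple of the vector $Y$ in Lemma 4, with $\rho'=\rho/\sqrt{1+\eta^2}$. The hypotheses imply

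$$d=n^{o(1)},\qquad J\log d=o(\tau^2d),\qquad1/\tau\le\sqrt d\ \text{ eventually}. \tag{13}$$

It suffices to prove that $\|Vz\|=o(1)$ w.h.p. Indeed, the output $(t,w)$ has $w\in\operatorname{range}V$, so then $|\langle\hat x,x_0\rangle|\le\rho|t|+o(\|w\|)$.

Write $\varphi_s$ for the centered Gaussian density with covariance $s^2\,\mathrm{Id}$ on the relevant space. Let $\mathbb Q$ be the law under which $z,U,Z,B$ are independent, with their true marginals. The true law $\mathbb P$ has density $\varphi_\tau(Z-Bz)/\varphi_1(Z)$ with respect to $\mathbb Q$.

Apply Lemma 2 to $B$ under $\mathbb Q$, with $W=(z,U,Z)$, and extend $\mathbb P$ to the enlarged space by the same density. Below, sums and products over $j$ run over left queries. Put $a_j=\langle\hat r_j,Z\rangle$.

Integrating out the unexplored block shows that the density of $\mathbb P$ on the variables $(W,\gamma,g)$ is

$$\Lambda=\prod_j\frac{\varphi_\tau(a_j-\langle B^{\mathsf T}\hat r_j,z\rangle)}{\varphi_1(a_j)}\cdot\frac{\varphi_s(R^\perp(Z-BVz))}{\varphi_1(R^\perp Z)},\qquad s^2=1-\|Vz\|^2.$$

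Define an auxiliary law $\tilde{\mathbb P}$ by the density

$$\tilde\Lambda=\prod_j\frac{\varphi_\tau(a_j-\langle g_j,z\rangle)}{\varphi_1(a_j)}. \tag{14}$$

Each factor has conditional mean one under $\mathbb Q$. Under $\tilde{\mathbb P}$, the law of $W$ is unchanged and the vectors $\gamma_l$ remain standard Gaussian. At a left query, $g_j$ has conditional law $\mathcal N(a_jz,\mathrm{Id}-zz^{\mathsf T})$.

**Step 1: the left queries capture little of $Z$.** We claim that, w.h.p. under $\tilde{\mathbb P}$,

$$\|a\|=\|RZ\|\le(1-\epsilon/8)\sqrt d. \tag{15}$$

The component $\chi_j=\langle g_j,z\rangle/\|z\|$ has conditional law $\mathcal N(\|z\|a_j,\tau^2)$. Let $\mathbb P_1$ draw it from $\mathcal N(0,d)$ instead, leaving everything else unchanged. Since $\tilde{\mathbb E}\|\chi\|^2\le m+J$, (13) gives, under $\tilde{\mathbb P}$,

$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P_1}\le J\log\frac{\sqrt d}\tau+\frac{\|\chi\|^2}{2d}=o_P(d).$$

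Under $\mathbb P_1$, the projector $R$ is conditionally independent of $Z$ given $(U,y)$. Apply Lemma 4 to an $\epsilon/8$-net of the unit sphere of its range. Under $\mathbb P_1$, the probability that $\mathcal E$ holds and (15) fails is at most $(17/\epsilon)^Je^{-c_0d}$. Changing measure proves the claim.

**Step 2: the right queries miss the support.** Fix a block and let $i$ be its support index. Put $z'=z-\alpha e_i$ and $\tau_1^2=\tau^2+\alpha^2$. Define $\mathbb P_2$ by (14) with $(z',\tau_1)$ in place of $(z,\tau)$. Its density does not involve $i$. Under $\mathbb P_2$, the index $i$ is therefore uniform in its block and independent of $V$.

Set

$$b_j=a_j-\langle g_j,z'\rangle,\qquad\mu_j=\alpha b_j/\tau_1^2,\qquad s_1=\tau/\tau_1.$$

Bayes' formula gives

$$\frac{d\tilde{\mathbb P}}{d\mathbb P_2}=\prod_j\frac{\varphi_\tau(b_j-\alpha g_{j,i})}{\varphi_{\tau_1}(b_j)}=\prod_j\frac{\varphi_{s_1}(g_{j,i}-\mu_j)}{\varphi_1(g_{j,i})}.$$

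Under $\tilde{\mathbb P}$ we may write

$$b_j=\tau_1^2a_j+\tau_1\sqrt{1-\tau_1^2}\;\omega'_j,\qquad g_{j,i}=\mu_j+s_1\omega_j,$$

where $\omega'_j,\omega_j$ are independent standard normals, independent of the past. Consequently,

$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P_2}\le\frac{J\alpha^2}{2\tau^2}+\frac{\|\mu\|^2}2+s_1\sum_j\mu_j\omega_j,\qquad\|\mu\|\le\alpha\|a\|+\frac\alpha\tau\|\omega'\|. \tag{16}$$

By (13), $J\alpha^2/\tau^2=o(\log n)$. Except with probability $d^{-2}$, we have $\|\omega'\|\le\sqrt J+2\sqrt{\log d}$, and then $(\alpha/\tau)\|\omega'\|=o(\sqrt{\log n})$. Together with (15), this gives, for large $n$,

$$\|\mu\|^2\le2(1-\epsilon/8)\log n.$$

For each $\lambda$, the partial products of $\exp(\lambda\mu_j\omega_j-\lambda^2\mu_j^2/2)$ form a martingale. Hence

$$\tilde{\mathbb P}\Big(\sum_j\mu_j\omega_j>\frac\epsilon{32}\log n,\ \ \|\mu\|^2\le2\log n\Big)\le n^{-\epsilon^2/4096}.$$

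On (15) and outside these two exceptional events, (16) gives $d\tilde{\mathbb P}/d\mathbb P_2\le n^{1-\epsilon/16}$.

Since $\operatorname{tr}V\le J$, at most $Jn^{\epsilon/32}$ indices $l$ satisfy $\|Ve_l\|>n^{-\epsilon/64}$. Changing measure to $\mathbb P_2$ yields

$$\tilde{\mathbb P}\big(\text{(15) holds and }\|Ve_i\|>n^{-\epsilon/64}\big)\le d^{-2}+n^{-\epsilon^2/4096}+n^{1-\epsilon/16}\,\frac{Jn^{\epsilon/32}}M.$$

The right side is $o(1/k)$, because $J,k\le d=n^{o(1)}$ and $M=n^{1-o(1)}$. A union bound over the blocks shows that, w.h.p. under $\tilde{\mathbb P}$,

$$\|Vz\|\le\sqrt k\,n^{-\epsilon/64}. \tag{17}$$

**Step 3: return to the true law.** By (5),

$$B^{\mathsf T}\hat r_j-g_j=-V_jg_j+\sum_{l<j}\langle\gamma_l,\hat r_j\rangle\hat v_l,\qquad R^\perp BV=\sum_lR^\perp\gamma_l\hat v_l^{\mathsf T}.$$

The first vector lies in the range of $V$.

Under $\tilde{\mathbb P}$, each of $\|V_jg_j\|$, $\|\gamma_l\|$, $\|Z\|$ and $|a_j-\langle g_j,z\rangle|$ has second moment $O(d)$. There are $O(d)$ of these quantities, so w.h.p. all are at most $d^2$. Expanding the Gaussian densities and using (13) and (17), we obtain, w.h.p. under $\tilde{\mathbb P}$,

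$$|\log\Lambda-\log\tilde\Lambda|\le d^{O(1)}\|Vz\|\le n^{-\epsilon/64+o(1)}.$$

Let $\Omega$ be the event (17). Then

$$\mathbb P(\Omega)=\tilde{\mathbb E}\big[(\Lambda/\tilde\Lambda)\,\mathbf 1_\Omega\big]\ge1-o(1).$$

Thus $\|Vz\|=o(1)$ w.h.p. under the true law, which proves the theorem. ∎
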